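# Low-storage methods need superpolynomially many evaluations to solve monotone equations

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C30, 90C60, 65K05

**Keywords:** Nonlinear equations; Derivative-free method; Low storage; Monotone operator; Lower bound

## Abstract

Conjugate gradient projection methods are chosen for large monotone equations because they store only a few vectors. We prove that low storage has a superpolynomial price. Consider equations in $\mathbb R^n$ that are strongly monotone with modulus 1 and Lipschitz continuous with constant $\kappa$. A cutting-plane method halves the initial residual with $O(n\log\kappa)$ evaluations and $O(n^2\log^2(n\kappa))$ bits of storage. Fix $\gamma\in(0,1)$, let $n$ be large and let $n^{360}\le\kappa\le2^n$. We show that every method with $n^{2-\gamma}$ bits of storage needs more than
$$n^{\frac{\gamma}{54}\ln\frac{\ln\kappa}{\ln n}-2}$$
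evaluations for the same task in the worst case. The method may be randomized and may compute without limit between evaluations. Its evaluation points are required to have at most about $n^2$ binary digits on each side of the point. Hence no such method has complexity polynomial in $n$ and $\log\kappa$. The hard maps are not gradients, and their nonlinearity is essential.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and let $\Omega\subset\mathbb R^n$ be closed and convex. We study the problem
$$F(x)=0,\qquad x\in\Omega,\tag{1.1}$$
when only values of $F$ are available. Such systems come from variational inequalities, signal recovery and discretized evolution equations. When $n$ is large, a matrix of order $n$ cannot be kept, and storage decides which method is used.

Solodov and Svaiter [1] introduced the hyperplane projection step, on which many low-storage methods are built. It has been combined with limited memory BFGS directions [2] and with conjugate gradient (CG) directions [3,4]. Zheng, Yang and Liang [5] used a three-term CG direction and proved global convergence under Lipschitz continuity and a condition weaker than monotonicity. The known worst-case bounds for methods that keep a few vectors are polynomial in $1/\varepsilon$, where $\varepsilon$ is the tolerance; see for example [6]. Cutting-plane methods [7] need only $\mathrm{poly}(n,\log(1/\varepsilon))$ evaluations, but they store about $n^2$ numbers. The search for better CG directions thus leads to a basic question. Can any direction, line search or projection rule reach this complexity with low storage?

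Woodworth and Srebro [8] asked the corresponding question for convex minimization. Marsden et al. [9] obtained the first trade-off between storage and evaluations, and it was strengthened in [10–12]. To our knowledge, all these lower bounds are polynomials in $n$ of fixed degree, so they do not exclude complexity $\mathrm{poly}(n,\log(1/\varepsilon))$. Much larger bounds are known for feasibility problems [13,14]. There the oracle may return any separating hyperplane, and in [13] its answers change with time. Those bounds do not apply to a fixed Lipschitz continuous monotone map, which can be evaluated again at old points and differentiated numerically.

In this paper, we answer the question for (1.1) in the negative, for all methods that store $n^{2-\gamma}$ bits and evaluate $F$ on the very fine grid (2.1). For large $n$ and $1\le P\le\log_6n$, we construct strongly monotone equations with condition number at most $n^{60\cdot6^P}$ on which such a method needs more than $n^{\gamma P/30-1}$ evaluations to halve the residual. In particular, no bound $n^a$ with a fixed $a$ holds for all polynomial condition numbers. As far as we know, this is the first superpolynomial lower bound under subquadratic storage for a fixed monotone map.

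Our map is a sum of $P$ random linear layers of decreasing stiffness and one rough random field. The field is as large as monotonicity permits. It hides each layer from all finite differences except those taken almost in the kernel of the stiffer layers. Many such directions are needed, and a low-storage method must keep recomputing them. Each layer therefore multiplies the cost by a power of $n$.

Treating the stored bits as advice for finding nearly orthogonal vectors is an idea of [9], and nesting such problems is an idea of [13]. We also use the usual conditioning of Gaussian and orthogonal matrices [15,16] and a determinant factorization in the spirit of [17]. The new ingredients are the hiding field (Lemma 3.1) and a monotone layer whose large kernel is hard to find (Lemma 3.2).

Section 2 describes the methods and the hard equations. Section 3 proves the lower bound. Section 4 shows that it fails with nearly quadratic storage and for affine maps, and Section 5 concludes. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\Pi_V$ is the orthogonal projection onto a subspace $V$, and $C,c$ are positive absolute constants.

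## 2. Algorithms and hard equations

Evaluation points are taken from the grid
$$\mathcal X=2^{-n^2}\mathbb Z^n\cap[-2^{n^2},2^{n^2}]^n.\tag{2.1}$$
The following flowchart describes a general method with $M$ bits of storage. The measurable maps $\varphi_t$ and $\psi_t$ are arbitrary, but do not depend on $F$.

**Algorithm 2.1**

**Step 1.** Draw a random string $\xi$, which can be read at no cost. Set $s:=0\in\{0,1\}^M$ and $t:=1$.

**Step 2.** Choose $x_t=\varphi_t(s,\xi)\in\mathcal X$ and receive the exact value $F(x_t)$.

**Step 3.** If $\|F(x_t)\|\le\frac12\|F(0)\|$, stop.

**Step 4.** Set $s:=\psi_t(s,F(x_t),\xi)\in\{0,1\}^M$ and $t:=t+1$. Go to Step 2.

The point $x_t$ need not lie in $\Omega$ or in the span of earlier values. Trial points of a line search count as evaluations. Finite-precision implementations of the methods in [2–5] have this form.

We now construct the equations. Fix $\gamma\in(0,1)$. From now on $n$ is sufficiently large in terms of $\gamma$, and $P$ is an integer with $1\le P\le\log_6n$. Put
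$$m=\Big\lfloor\frac n{16P}\Big\rfloor,\qquad \rho=1-\frac1n,\qquad Z=n^{P+2}.$$
Starting from $\lambda_{P+1}=1$, define downwards
$$\theta_p=Z^{-16}/\lambda_{p+1}\quad(0\le p\le P),\qquad \lambda_p=\theta_p^{-5}\quad(1\le p\le P).\tag{2.2}$$
Then $\lambda_1=Z^{20(5^P-1)}$.

For $p=1,\dots,P$, let $\Gamma_p$ be an $m\times n$ matrix with independent $\mathcal N(0,1/m)$ entries, and let $Q_p$ be a uniformly distributed orthogonal matrix of order $m$. All these matrices are independent. Set
$$W_p=I-\rho Q_p,\qquad J=\sum_{p=1}^P\lambda_p\Gamma_p^TW_p\Gamma_p,$$
$$Lx=\big(x,\sqrt{\lambda_1/n}\,\Gamma_1x,\dots,\sqrt{\lambda_P/n}\,\Gamma_Px\big),\qquad \|x\|_p^2=\|x\|^2+\sum_{i\le p}\frac{\lambda_i}n\|\Gamma_ix\|^2.$$
Thus $\|x\|_p\le\|x\|_P=\|Lx\|$.

Let $\mathcal E$ be the event that $\|\Gamma_p\|\le n$ for all $p$. Markov's inequality for the squared Frobenius norms gives $\Pr(\mathcal E)\ge1-P/n$. On $\mathcal E$ we have $\|L\|\le n^2\lambda_1$, and hence
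$$2^{-n^2}\le\|L(x-x')\|\le2^{2n^2}\qquad\text{for distinct }x,x'\in\mathcal X.\tag{2.3}$$

Next we define the random field. Let $\omega_0=2^{-2n^2}$ and $d\mu(\omega)=d\omega/(\omega^2(\omega+\omega_0))$ on $(0,\infty)$. For $a\in\mathbb R^{\mathcal X}$ with $\sum_xa_x=0$, put
$$\mathcal Q_L(a)=\int\sum_{x,x'}a_xa_{x'}e^{-\omega^2\|L(x-x')\|^2/2}\,d\mu=\int\mathbb E_g\Big|\sum_xa_xe^{i\omega\langle g,Lx\rangle}\Big|^2d\mu,\tag{2.4}$$
where $g$ is a standard Gaussian vector. This quadratic form is finite, and it is positive definite whenever $L$ is injective.

Given the matrices, let $N:\mathcal X\to\mathbb R^n$ be the centered Gaussian field with $N(0)=0$ and independent coordinates $N_j$ such that
$$\operatorname{Var}\sum_xa_xN_j(x)=\sigma^2\mathcal Q_L(a),\qquad\sigma=n^{-4}.$$
The hard equations are $G(x)-e_j=0$ for $j=1,\dots,n$, where $e_j$ is a coordinate vector and
$$G(x)=2x+Jx+N(x).\tag{2.5}$$

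For $d$ in the range (2.3), splitting the integral at $\omega=1/d$ gives
$$\int\min(\omega d,1)^2\,d\mu\le d^2\Big(\ln\Big(1+\frac1{\omega_0d}\Big)+\frac12\Big)\le3n^2d^2.\tag{2.6}$$

The following lemma shows that $G$ is admissible.

**Lemma 2.1.** *There is an event $\mathcal E'\subset\mathcal E$ of probability $1-o(1)$ on which $N$ extends to $\mathbb R^n$ so that, for all $x,y$ and $\delta=x-y$,*
$$\|N(x)-N(y)\|\le\tfrac1{10}\|L\delta\|,\qquad\langle G(x)-G(y),\delta\rangle\ge\|\delta\|^2+\tfrac9{10}\|L\delta\|^2,\tag{2.7}$$
*and $G$ is Lipschitz continuous with constant at most $n^{60\cdot6^P}$.*

**Proof.** Assume $\mathcal E$ and let $x,y\in\mathcal X$. By (2.6), each coordinate of $N(x)-N(y)$ has variance at most $6n^2\sigma^2\|L\delta\|^2$. A $\chi^2$ variable with $n$ degrees of freedom exceeds $n^4$ with probability at most $2^{n/2}e^{-n^4/4}$. There are at most $2^{6n^3}$ pairs of grid points. So with probability $1-o(1)$, all pairs satisfy $\|N(x)-N(y)\|\le\sqrt6\,\|L\delta\|/n\le\|L\delta\|/10$.

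Kirszbraun's theorem states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Applying it to $Lx\mapsto N(x)$ gives the first inequality on $\mathbb R^n$.

Since $\langle z,W_pz\rangle\ge\|z\|^2/n$, we have $\langle\delta,2\delta+J\delta\rangle\ge\|\delta\|^2+\|L\delta\|^2$. The field subtracts at most $\|\delta\|\|L\delta\|/10\le\|L\delta\|^2/10$, which proves the second inequality. The Lipschitz constant is at most $5Pn^2\lambda_1\le n^{20(P+2)5^P}\le n^{60\cdot6^P}$. $\square$

## 3. Complexity analysis

In this section, we prove the lower bound for the following class of problems.

**Assumption 3.1.** $\|F(0)\|=1$, and $\Omega$ contains the ball of radius 2 about the origin.

**Assumption 3.2.** $\|F(x)-F(y)\|\le\kappa\|x-y\|$ for all $x,y\in\mathbb R^n$.

**Assumption 3.3.** $\langle F(x)-F(y),x-y\rangle\ge\|x-y\|^2$ for all $x,y\in\mathbb R^n$.

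Under these assumptions $F$ has a unique zero $x^*$, and $\|x^*\|\le1$. Every point accepted in Step 3 lies in $\Omega$. The assumptions are stronger than those of [5], so the lower bound also holds for the class considered there.

The first lemma says that the field hides any change of $L$ and $J$ that is small on the differences of the evaluated points.

**Lemma 3.1.** *Fix matrices for which $\mathcal E$ holds. Let $0=x_0,x_1,\dots,x_t$ be distinct points of $\mathcal X$ with $t+1\le Z/n$. Let $L',J'$ be linear maps, with $L'$ injective, such that for $\epsilon=Z^{-14}$ and every $\delta=x_i-x_j$,*
$$\|(L'-L)\delta\|\le\epsilon\|L\delta\|,\qquad\|(J'-J)\delta\|\le\epsilon\|L\delta\|.\tag{3.1}$$
*Let $f$ be the Gaussian density of $(G(x_1),\dots,G(x_t))$, and let $f'$ be the density obtained by using $L',J'$ in (2.4) and (2.5). If the squared Mahalanobis distance of $y$ from the mean of $f$ is at most $Z^3$, then $|\ln f(y)-\ln f'(y)|\le1/Z$.*

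**Proof.** Take a minimum spanning tree of the points for the metric $\|L(x-x')\|$, and let $d_e$ be the length of the edge $e$. Use the increments along the edges, each divided by $d_e$, as new variables. This invertible linear change does not affect $f/f'$. The two covariance matrices become $\sigma^2\Sigma\otimes I_n$ and $\sigma^2\Sigma'\otimes I_n$.

(i) *We show that $\Sigma\succeq I/(4Z^7)$.* Let $a$ be supported on our points with $\sum a_x=0$. Write it as a combination of the edge increments with coefficients $c_e$, and fix an edge $e$. Removing $e$ splits the points into two sides. Up to sign, $c_e$ is the sum of $a$ over one side. By minimality of the tree, the two sides are at distance at least $d_e$.

With probability at least $1/2$, the vector $g$ in (2.4) satisfies $|\langle g,L\delta\rangle|\ge\|L\delta\|/Z^2$ for all differences $\delta$ of our points. For such a $g$ define the compactly supported step function
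$$\Phi(u)=\sum_{x:\ \langle g,Lx\rangle\le u}a_x.$$
Order the projected points on the line. By summation by parts, $c_e$ is a signed sum of the values of $\Phi$ on the gaps whose endpoints belong to different sides. Hence there is an interval of length $\ell=d_e/Z^2$ on which $\Phi$ is constant and $|\Phi|\ge|c_e|/Z$.

Let $\phi$ be the tent function of height one on this interval. With $\hat\phi(\omega)=\int e^{i\omega u}\phi(u)\,du$ and $\omega_0\ell\le1$, we have
$$\int_{\mathbb R}|\hat\phi|^2(|\omega|+\omega_0)\,d\omega\le2\pi\big(\|\phi\|_2\|\phi'\|_2+\omega_0\|\phi\|_2^2\big)\le3\pi.$$
Also $|\sum_xa_xe^{i\omega\langle g,Lx\rangle}|=|\omega||\hat\Phi(\omega)|$. Parseval's identity and the Cauchy–Schwarz inequality now give
$$\int\Big|\sum_xa_xe^{i\omega\langle g,Lx\rangle}\Big|^2d\mu=\int_0^\infty\frac{|\hat\Phi|^2\,d\omega}{\omega+\omega_0}\ge2\Big|\int\Phi\phi\Big|^2\ge\frac{c_e^2d_e^2}{2Z^6}.$$
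Thus $\mathcal Q_L(a)\ge c_e^2d_e^2/(4Z^6)$ for every $e$. Averaging over the edges proves (i).

(ii) *We show that $|\Sigma_{ee'}-\Sigma'_{ee'}|\le C\epsilon n^2$.* Put $E=L'-L$ and $L_u=L+uE$ for $0\le u\le1$. For fixed $\omega$ and $u$, let
$$\Psi(x)=\partial_ue^{-\omega^2\|L_ux\|^2/2}=-\omega^2\langle L_ux,Ex\rangle e^{-\omega^2\|L_ux\|^2/2}.$$
If $e$ joins $x_i,x_j$ and $e'$ joins $x_k,x_l$, then $d_ed_{e'}(\Sigma'_{ee'}-\Sigma_{ee'})$ is, up to sign, the integral over $u$ and $d\mu$ of
$$\Psi(x_i-x_k)-\Psi(x_j-x_k)-\Psi(x_i-x_l)+\Psi(x_j-x_l).\tag{3.2}$$

Call an edge short if $\omega$ times its length is at most one. For each short edge among $e,e'$, write the difference along it as the integral of a directional derivative. Then (3.2) is a signed sum of at most four averages of derivatives of $\Psi$, taken once along each short edge. Each derivative is evaluated at a point $x$ that equals a difference of two of our points plus multiples of the short edge vectors, with coefficients in $[-1,1]$. By (3.1), such a point satisfies
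$$\omega\|Ex\|\le\epsilon(2\omega\|L_ux\|+8).$$
An edge vector $\delta_e$ satisfies $\|L_u\delta_e\|\le2d_e$ and $\|E\delta_e\|\le\epsilon d_e$.

Every term of these derivatives contains exactly one factor involving $E$. The remaining powers of $\omega\|L_ux\|$ are absorbed by the exponential. So (3.2) is at most $C\epsilon\min(\omega d_e,1)\min(\omega d_{e'},1)$ in absolute value. Now (2.6) and the Cauchy–Schwarz inequality prove (ii).

(iii) Change variables once more so that $f$ is standard Gaussian. By (i) and (ii), the covariance of $f'$ differs from the identity by at most $\epsilon_1=C\epsilon Z^9$ in norm. By (3.1), the mean of each normalized increment changes by at most $\epsilon$. So the mean of $f'$ has norm at most $\epsilon_2=2\epsilon\sqrt t\,Z^{7/2}/\sigma\le2\epsilon Z^6$. The dimension $nt$ is at most $Z$, and $\|y\|^2\le Z^3$. Therefore
$$|\ln f(y)-\ln f'(y)|\le Z\epsilon_1+\epsilon_1(\|y\|+\epsilon_2)^2+\epsilon_2\|y\|+\epsilon_2^2\le C\epsilon Z^{12}\le1/Z.\qquad\square$$

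The second lemma concerns a single layer. Let $\Gamma$, $Q$ and $W=I-\rho Q$ be distributed as in Section 2. A *layer query* at $x$ returns $\Gamma x$ and $\Gamma^TW\Gamma x$.

**Lemma 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let $k$ be a multiple of 4, and suppose that $\sqrt m\le k\le q$ and $q^4\le c_0mk^3$. Consider any procedure, with unlimited storage, that makes at most $q$ adaptive layer queries. With probability at least $1-e^{-ck^2}$, the span of its queries contains no $k$-dimensional subspace on which $\|\Gamma x\|\le\|x\|/n$.*

**Proof.** The hypotheses give $q\le c_0m\le c_0k^2$ and $q^2/m\le c_0k$. We may assume that there are exactly $q$ queries $x_1,\dots,x_q$ and that they are orthonormal. Put $z_t=\Gamma x_t$ and $Y_t=\operatorname{span}\{Wz_1,\dots,Wz_t\}$.

Condition on $Q$ and on the first $t-1$ answers. Then $\Gamma$ is known on $\operatorname{span}\{x_1,\dots,x_{t-1}\}$, and $\Gamma^T$ is known on $Y_{t-1}$. The remaining block of $\Gamma$ is still Gaussian. So $\Pi_{Y_{t-1}}z_t$ is determined, and the rest of $z_t$ is the projection of a fresh Gaussian vector.

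We may therefore generate the interaction as follows, without changing its law. Draw independent $g_1,\dots,g_q\sim\mathcal N(0,I/m)$ in advance, independently of $Q$. At step $t$, let $z_t$ and $g_t$ have the same component orthogonal to $Y_{t-1}$. Choose a unit vector $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ with $z_t\in\operatorname{span}\{u_1,\dots,u_t\}$, and reveal $Qu_t$. Finally draw $\Gamma^TWz_t$ from its conditional law.

Given all the $g_i$ and the past, $Qu_t$ is uniform on the unit sphere of $\{Qu_1,\dots,Qu_{t-1}\}^\perp$. This space has dimension $d\ge m/2$. Put $S=\operatorname{span}\{g_t\}$ and $U=\operatorname{span}\{u_t\}$. By construction,
$$z_t=g_t-W\zeta_t\qquad\text{for some }\zeta_t\in U.\tag{3.3}$$
We need three estimates. Each fails with probability at most $e^{-ck^2}$.

(i) *The matrix $B=(g_1,\dots,g_q)$ has at most $k/4$ singular values below $1/2$.* The function $h(B)=(\sum_i(s_i(B)-1)^2)^{1/2}$ is 1-Lipschitz in the Frobenius norm. Moreover $\mathbb Eh^2\le\mathbb E\|B^TB-I\|_F^2\le2q^2/m\le2c_0k$. Gaussian concentration gives $h<\sqrt k/4$ except with probability $e^{-mk/128}$.

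(ii) *$\sum_t\|\Pi_SQu_t\|^2\le8q^2/m$.* Jensen's inequality compares a uniform unit vector in dimension $d$ with an $\mathcal N(0,I/d)$ vector. It shows that the conditional expectation of $\exp(m\|\Pi_SQu_t\|^2/8)$ is at most $2^{q/2}$. So (ii) fails with probability at most $e^{-q^2/2}$.

(iii) *Let $A=(\langle u_i,Qu_j\rangle)_{i,j\le q}$ and $D(s)=\det(I-sA)$. For each fixed $s\in(0,1)$, $|\ln D(s)|\le k/10$.* Let $D_t$ be the leading minor of order $t$ of $I-sA$, with $D_0=1$. Given the past, $D_t$ is an affine function of $y=Qu_t$, and it equals $D_{t-1}$ at $y=0$. So $D_t/D_{t-1}=1-\langle v,y\rangle$, where $v$ is determined by the past and can be taken in the space of possible $y$. For every possible $y$ the leading block of $A$ is a contraction, so $D_t>0$. Hence $\|v\|<1$.

Write $\eta=\langle v,y\rangle$. We have $\mathbb Ee^{b\eta}\le e^{b^2/(2d)}$ for real $b$. The beta distribution of a squared coordinate of $y$ gives
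$$\mathbb E(1-\eta^2)^{-2k}\le\prod_{j=1}^{2k}\frac{d-2j}{d-1-2j}\le e.$$
Now use $(1-\eta)^k\le e^{-k\eta}$ and $(1-\eta)^{-k}\le e^{k\eta}(1-\eta^2)^{-k}$, with the Cauchy–Schwarz inequality in the second case. They yield $\mathbb E(1-\eta)^{\pm k}\le e^{2k^2/m+1}$. Thus $\mathbb ED(s)^{\pm k}\le e^{3c_0k^2}$, and Markov's inequality proves (iii).

Put $\beta=\sqrt{32q^2/(mk)}$ and $s=\rho-15\beta$. Then $\beta^2\ge32/n$ and $\beta q\le\sqrt{32c_0}\,k$. In particular $s\ge1/2$ when $c_0$ is small. Assume (i), (ii), and (iii) for both $s$ and $\rho$. Suppose that the subspace in the statement exists.

By (i), there is a space of coefficient vectors $\alpha$, of dimension at least $3k/4$, on which $\|\sum\alpha_tz_t\|\le\|\alpha\|/n$ and $\|B\alpha\|\ge\|\alpha\|/2$. Put $\zeta=\sum\alpha_t\zeta_t$ and $w=W\zeta$. By (3.3), the map $\alpha\mapsto\zeta$ is injective on this space, and $\operatorname{dist}(w,S)\le3\|w\|/n$.

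By (ii), $\Pi_SQ|_U$ has at most $k/4$ singular values above $\beta$. So there remains a space of vectors $\zeta\in U$, of dimension at least $k/2$, on which also $\|\Pi_SQ\zeta\|\le\beta\|\zeta\|$. Expanding $\|\zeta\|^2=\|w+\rho Q\zeta\|^2$, we obtain
$$\|w\|^2\le(1-\rho^2)\|\zeta\|^2+2|\langle w,Q\zeta\rangle|\le\beta^2\|\zeta\|^2+4\beta\|w\|\|\zeta\|.$$
Hence $\|w\|\le5\beta\|\zeta\|$. The matrix $I-\rho A$ represents $\Pi_UW|_U$, so it has norm at most $5\beta$ on this space.

Consider $X=(I-sA)^{-1}(I-\rho A)$, whose two factors commute. Since $\|(I-sA)^{-1}\|\le1/(15\beta)$, at least $k/2$ singular values of $X$ are at most $1/3$. For every $y$,
$$s\|y-\rho Ay\|^2-\rho\|y-sAy\|^2=(s-\rho)\big(\|y\|^2-s\rho\|Ay\|^2\big)\le0,$$
so $\|X\|^2\le\rho/s$. For small $c_0$ it follows that
$$D(\rho)/D(s)=\det X\le(\rho/s)^{q/2}3^{-k/2}\le e^{15\beta q}3^{-k/2}<e^{-k/5}.$$
This contradicts (iii). $\square$

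We now combine the layers. Put
$$r=\lceil n^{\gamma/30}\rceil,\qquad k=4\lceil n^{1-\gamma/3}\rceil,\qquad K=2k,\qquad q=4r^2K.$$
Since $q^4/k^3=O(n^{1-\gamma/15})=o(m)$, these values satisfy the hypotheses of Lemma 3.2.

Call a sequence $\delta_1,\delta_2,\dots$ *$p$-independent* if
$$\operatorname{dist}\big(\delta_i,\operatorname{span}\{\delta_1,\dots,\delta_{i-1}\}\big)>\theta_p\|\delta_i\|_p\qquad\text{for all }i.$$
Every subsequence of such a sequence is again $p$-independent. The *$p$-rank* of a finite set $Y$ is the greatest length of a $p$-independent sequence of differences of points in $Y\cup\{0\}$.

A *machine* is a deterministic procedure with finitely many states. Its state determines a point $x\in\mathcal X$, and its state and $G(x)$ determine the next state. For a given machine, let $\mathcal A_p$ be the following event: for **every** pair of states, the points evaluated in $r^p$ steps from the first state, together with those evaluated in $r^p$ steps from the second, have $p$-rank less than $K$.

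**Lemma 3.3.** *For every machine with at most $2^{2n^{2-\gamma}}$ states, the probability that $\mathcal E$ holds and $\mathcal A_P$ fails is $o(1)$, uniformly over the machines.*

**Proof.** The event $\mathcal A_0$ always holds, because two points have rank at most two. Let $0\le p<P$, and fix a pair of states independently of $G$. Run the machine for $r^{p+1}$ steps from each of them, one run after the other. Omit the origin and repeated points, whose values are already known. This gives adaptively chosen distinct points $x_1,\dots,x_T$ with $T+1\le Z/n$. Put $x_0=0$, and let $\mathcal B$ be the event that these points have $(p+1)$-rank at least $K$. We bound the probability of $\mathcal B\cap\mathcal A_p\cap\mathcal E$ in three steps.

(i) *A small subspace approximates all differences.* Start with $V=\{0\}$. When $x_t$ has been chosen, examine the differences $\delta=x_t-x_j$, $j<t$, in turn. Add $\delta$ to $V$ whenever $\operatorname{dist}(\delta,V)>\theta_p\|\delta\|_p$. Call the resulting space $V_t$. This rule uses only the points and $\Gamma_1,\dots,\Gamma_p$, and it ensures that
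$$\operatorname{dist}(x_i-x_j,V_t)\le\theta_p\|L(x_i-x_j)\|\qquad(i,j\le t).\tag{3.4}$$

The added vectors form a $p$-independent sequence. Divide the two runs into $2r$ periods of $r^p$ steps, and assign each added vector to a pair of periods that contains its nonzero endpoints. Every period begins in some state. So on $\mathcal A_p$ each pair receives fewer than $K$ vectors, and $\dim V_T\le r(2r+1)K\le3r^2K$.

(ii) *The runs can be simulated with few layer queries.* For a subspace $V$, obtain $L^V$ and $J^V$ from $L$ and $J$ by the replacements
$$\Gamma_{p+1}\to\Gamma_{p+1}\Pi_V\ \text{ in }L,\qquad\Gamma_{p+1}^TW_{p+1}\Gamma_{p+1}\to\Gamma_{p+1}^TW_{p+1}\Gamma_{p+1}\Pi_V\ \text{ in }J.$$
Let $f_t$ be the Gaussian density of $(G(x_1),\dots,G(x_t))$ when the points are regarded as fixed. Let $f_t^V$ be the corresponding density for $L^V,J^V$. Given the matrices, the actual sequence of answers has density $\prod_tf_t/f_{t-1}$.

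The simulation draws the $t$-th answer from the conditional density $f_t^{V_t}/f_{t-1}^{V_t}$ instead. It aborts if the dimension of $V$ would exceed $3r^2K$. It is given all layers except layer $p+1$. It needs that layer only on $V_t$, and so makes at most $3r^2K$ layer queries.

On $\mathcal E$, (3.4) gives (3.1) for $L^{V_t}$ and $J^{V_t}$, because $2n^2\lambda_{p+1}\theta_p\le Z^{-14}$. In the actual runs, the squared Mahalanobis distance of any initial part of the answers is the sum of its squared standardized innovations. These are independent standard Gaussian variables, at most $Z$ in total. Their sum of squares exceeds $Z^3$ with probability at most $e^{-Z^2}$.

Outside that event, apply Lemma 3.1 to $f_t$ and $f_{t-1}$ for each $t$. On sequences where the simulation does not abort, the actual density is at most $e^{2T/Z}\le2$ times the simulated one. With (i), this gives
$$\Pr(\mathcal B\cap\mathcal A_p\cap\mathcal E)\le2\Pr\nolimits_{\rm sim}(\mathcal B\text{ and no abort})+e^{-Z^2}.\tag{3.5}$$

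(iii) *The simulation rarely achieves $\mathcal B$.* Suppose that $\delta_1,\dots,\delta_K$ is $(p+1)$-independent, and write $\theta=\theta_{p+1}$. Normalize so that $\|\delta_i\|_{p+1}=1$. Then
$$\|\delta_i\|\le1,\qquad\|\Gamma_{p+1}\delta_i\|\le\sqrt{n/\lambda_{p+1}}=\sqrt n\,\theta^{5/2}.$$
The singular values of the matrix $(\delta_1,\dots,\delta_K)$ are at most $\sqrt K$, and their product exceeds $\theta^{2k}$. So the $k$-th largest is at least $\theta^2/\sqrt K$. On the span of the first $k$ left singular vectors we therefore have
$$\|\Gamma_{p+1}x\|\le K\sqrt{n\theta}\,\|x\|\le\|x\|/n.$$

There are at most $Z^{2K}$ choices for the indices of the endpoints of $\delta_1,\dots,\delta_K$. For each fixed choice, append these $K$ differences to the layer queries of the simulation. The total is at most $q$, so Lemma 3.2 applies. Hence the simulated probability in (3.5) is at most $Z^{2K}e^{-ck^2}$.

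Finally, take a union bound over all pairs of states. The probability that $\mathcal A_p$ and $\mathcal E$ hold while $\mathcal A_{p+1}$ fails is at most
$$2^{4n^{2-\gamma}}\big(2Z^{2K}e^{-ck^2}+e^{-Z^2}\big)\le e^{-n}.$$
Here we used $k^2\ge n^{2-2\gamma/3}$ and $K\ln Z=O(k\ln^2n)$. Summing over $p<P$ completes the proof. $\square$

**Theorem 3.1.** *For every $\gamma\in(0,1)$ there is $n_0$ with the following property. Let $n\ge n_0$, let $P$ be an integer with $1\le P\le\log_6n$, and let $\kappa\ge n^{60\cdot6^P}$. For every method of the form of Algorithm 2.1 with $M\le n^{2-\gamma}$, there is a map $F$ satisfying Assumptions 3.1–3.3 on which the method stops within*
$$n^{\gamma P/30-1}$$
*evaluations with probability less than $1/2$.*

**Proof.** Put $T=\lfloor n^{\gamma P/30-1}\rfloor$. There is nothing to prove if $T=0$. Otherwise fix the random string $\xi$. Consider the machine that runs the method for $T$ evaluations on each of $G-e_1,\dots,G-e_n$ in turn, ignoring Step 3, and then stays at the origin. Its state consists of $s$ and two counters, so Lemma 3.3 applies. All $n$ runs together take $nT\le r^P$ steps.

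Assume $\mathcal E'$ and $\mathcal A_P$. Choose a maximal $P$-independent sequence among the evaluated points, and let $V$ be its span. Then $\dim V<K$, and every evaluated point satisfies $\operatorname{dist}(x,V)\le\theta_P\|Lx\|$. Let $V'$ be the sum of $V$ and the row spaces of $\Gamma_1,\dots,\Gamma_P$. It contains the range of $J$, and $\dim V'\le K+Pm\le n/8$.

Suppose that run $j$ evaluates a point $x$ with $\|G(x)-e_j\|\le1/2$. By (2.7),
$$\tfrac9{10}\|Lx\|^2\le\tfrac32\|x\|-\|x\|^2\le\tfrac9{16}.$$
So $\|Lx\|\le1$ and $\|N(x)\|\le1/10$. From (2.5) we get
$$\operatorname{dist}(e_j,V')\le2\theta_P+\tfrac1{10}+\tfrac12\le\tfrac7{10},$$
and hence $\|\Pi_{V'}e_j\|^2\ge1/2$. Since $\sum_j\|\Pi_{V'}e_j\|^2=\dim V'$, at most $n/4$ runs succeed.

Now average over $\xi$, over $G$ conditioned on $\mathcal E'$, and over a uniform index $j$. By Lemmas 2.1 and 3.3, the probability of success is at most $1/4+o(1)$. On $\mathcal E'$, every map $G-e_j$ satisfies Assumptions 3.1–3.3. So one of these maps has success probability less than $1/2$. $\square$

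**Corollary 3.1.** *Let $n\ge n_0$ and $n^{360}\le\kappa\le2^n$. Consider a method of the form of Algorithm 2.1 with $M\le n^{2-\gamma}$. If it stops within $T$ evaluations with probability at least $1/2$ on every problem satisfying Assumptions 3.1–3.3, then*
$$T>n^{\frac\gamma{54}\ln\frac{\ln\kappa}{\ln n}-2}.$$

**Proof.** Take $P=\lfloor\log_6(\ln\kappa/(60\ln n))\rfloor$ in Theorem 3.1. Then $P\ge\log_6(\ln\kappa/\ln n)-4$, and $30\ln6<54$. $\square$

Dividing $F$ by $\kappa$ gives the same bound for 1-Lipschitz monotone equations with a zero in the unit ball and tolerance $\varepsilon=1/(2\kappa)$.

## 4. Comparison with other settings

In this section, we show that both the storage restriction and the nonlinearity are needed. The two propositions use standard techniques. We keep Assumptions 3.1–3.3 and suppose that $2\le\kappa\le2^n$, with $n$ large.

**Proposition 4.1.** *There is a method of the form of Algorithm 2.1 that stops within $O(n\log\kappa)$ evaluations and uses $O(n^2\log^2(n\kappa))$ bits.*

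**Proof.** We use the center of gravity method with rounded cuts, as in [8]. Put $\tau=1/(20\kappa^2)$ and start with the ball of radius 2. Evaluate $F$ at a grid point $x$ within $\tau$ of the centroid $z$ of the current body. If $\|F(x)\|>1/2$, then
$$\langle F(x),x-x^*\rangle\ge\|x-x^*\|^2\ge\|F(x)\|/(2\kappa^2).$$
Store a vector $a$ within $\tau$ of $F(x)/\|F(x)\|$, using $O(n\log(n\kappa))$ bits, and add the cut $\langle a,y-z\rangle\le0$. All centroids are determined by the stored vectors.

Since $6\tau<1/(2\kappa^2)$, the cut retains the ball of radius $\tau$ about $x^*$. By Grünbaum's theorem [18], a half-space through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. So there are at most $O(n\log(2/\tau))$ cuts. $\square$

**Proposition 4.2.** *For affine $F$, there is a method of the form of Algorithm 2.1 that stops within $\mathrm{poly}(n,\log\kappa)$ evaluations and uses $O(n\log(n\kappa))$ bits.*

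**Proof.** Round $F(0),F(e_1),\dots,F(e_n)$ to $b=O(\log(n\kappa))$ binary digits. For a sufficiently large such $b$, the resulting linear system is nonsingular, and its solution rounded to $b$ digits has residual at most $1/2$. Any entry of this system can be recovered with two evaluations.

By Cramer's rule, each coordinate of the solution is a ratio of two integer determinants with $O(nb)$ bits. The Chinese remainder theorem recovers them from their residues modulo $O(nb)$ primes, each larger than $n$ and of $O(b)$ bits. Modulo one prime, the traces of the first $n$ powers of a matrix are computed by repeated matrix-vector products, storing $O(n)$ residues. Newton's identities then give the determinant. We compute and round the coordinates one at a time. $\square$

Table 1 compares the results for fixed $\gamma$ and large $n$. Here $0<\beta<1-\gamma$ is fixed, so that many vectors of the required precision fit into $n^{2-\gamma}$ bits.

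**Table 1.** Evaluations needed to halve the residual.

| $\kappa$ | With $O(n^2\log^2(n\kappa))$ bits | With $n^{2-\gamma}$ bits |
|---|---|---|
| $n^a$, fixed $a\ge360$ | $O(n\log n)$ | more than $n^{(\gamma/54)\ln a-2}$ |
| $n^{\ln n}$ | $O(n\log^2n)$ | $n^{\Omega(\log\log n)}$ |
| $2^{n^\beta}$ | $O(n^{1+\beta})$ | $n^{\Omega(\log n)}$ |

## 5. Conclusion

We proved that no method with $n^{2-\gamma}$ bits of storage and evaluation points in the grid (2.1) solves all Lipschitz continuous, strongly monotone equations in $\mathrm{poly}(n,\log\kappa)$ evaluations. Within this model, no choice of conjugate parameter, line search, projection or limited memory update gives a low-storage method the worst-case complexity of cutting planes.

The result is asymptotic, and its constants are far too large to describe ordinary test problems. The proof uses the grid, because the field is rough only over a bounded range of scales. It also uses the fact that the field need not be a gradient, so it does not settle the question of [8] for convex minimization. It remains open whether the lower bound can be raised to a fixed power of $\kappa$ when $\kappa$ is superpolynomial in $n$.
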